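# On the Exact Eigenspace Overlap of Uniformly Quantized Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

The eigenspace overlap score governs the average-case regression performance of a compressed embedding. May, Zhang, Dao and Ré proved that $b$-bit stochastic quantization of an $n\times d$ matrix lowers this score by at most $20\delta^2/a^4$ in expectation, where $\delta=1/(2^b-1)$ and $a$ is the normalized smallest singular value. We replace this estimate with exact values. We first find the optimal dimension-free bound for every $a$ and $b$. It is at most $\delta^2/(a^2+\delta^2)$. We then give a deterministic formula for the score of each individual matrix, with an error that vanishes uniformly over all aspect ratios $d/n$. Finally, we maximize this formula and obtain, for $\delta\le a<1-\delta$, the asymptotic worst case at every aspect ratio in closed form.

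## 1 Introduction

Embedding matrices are often stored with only a few bits per entry. To explain why this does so little harm, May et al. [1] introduced the *eigenspace overlap score* $\mathcal E$, which compares the column spaces of a matrix before and after compression. They expressed the average excess risk of linear regression through this score. Their guarantee for uniform quantization [1, Theorem 3] is

$$\mathbb E[1-\mathcal E]\le \frac{20}{(2^b-1)^2a^4}\qquad\text{for } n\ge\max(33,d). \tag{1}$$

This bound is vacuous at one or two bits, and it can be vacuous at higher precision when the spectrum decays.

Our goal is to determine the left side of (1), both for individual matrices and in the worst case. We make three contributions.

- We find the best possible bound in terms of $a$ and $b$ (Theorem 1). It improves on (1) by a factor of at least $20/a^2$ and is never vacuous. It also gives a guarantee for every regression task separately.
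- We compute the expected score of every matrix, up to an error that tends to zero with $n$ for fixed $a$ and $b$ (Theorem 2). This requires no assumption on the aspect ratio, the largest singular value, or the pattern of rounding variances.
- We find the worst case as a function of the aspect ratio (Theorem 3). The upper bound applies whenever (1) is nontrivial.

Section 2 sets up the problem, and Section 3 presents the results. Section 4 discusses related work, and Section 5 concludes. The proofs are in the appendices.

## 2 Background and Motivation

We recall the quantizer and the score, and then describe what makes the exact problem difficult.

### 2.1 Uniform Quantization

We multiply the matrices of [1] by $\sqrt d$, which does not affect the score. For $1\le d\le n$, $n\ge2$ and $a\in(0,1]$, let

$$\mathcal X(n,d,a)=\{X\in[-1,1]^{n\times d}:\ \sigma_{\min}(X)\ge a\sqrt n\}.$$

Throughout the paper,

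$$\delta=\frac1{2^b-1},\qquad \sigma=a\sqrt n,\qquad \rho=\frac{\delta^2}{a^2},\qquad \gamma=\frac dn .$$

The quantized matrix $\tilde X=X+C$ is obtained by rounding each entry, independently and without bias, to an adjacent point of the grid $\{-1,-1+2\delta,\dots,1\}$. The midpoints of the grid cells form the set $\mathcal M=2\delta\mathbb Z\cap[-1+\delta,1-\delta]$. We have $|C_{ij}|\le2\delta$ and

$$v_{ij}:=\mathbb E\,C_{ij}^2=\delta^2-\operatorname{dist}(X_{ij},\mathcal M)^2 .$$

We write $V=(v_{ij})$, $G=X^TX$, and $D=\mathbb E\,C^TC$. Thus $D$ is diagonal, with $D_{jj}=\sum_i v_{ij}$.

### 2.2 The Eigenspace Overlap Score

Let $P$ and $\tilde P$ be the orthogonal projectors onto the column spaces of $X$ and $\tilde X$. We set

$$\mathcal E(X,\tilde X)=\tfrac1d\operatorname{tr}(P\tilde P),\qquad \operatorname{err}(X)=\mathbb E[1-\mathcal E(X,\tilde X)].$$

This agrees with [1] when $\tilde X$ has full rank, and it also makes sense when rounding lowers the rank. Below, $\|\cdot\|$ is the operator norm for matrices, and $\lesssim$ hides only absolute constants.

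### 2.3 Two Motivating Observations

First, the power of $a$ in (1) can already be improved by classical perturbation theory [2, 3]. The identity $(I-\tilde P)X=-(I-\tilde P)C$ gives $\operatorname{err}(X)\le\rho$. However, this bound can still exceed one. It also ignores the aspect ratio, although a square matrix loses no overlap as long as it remains invertible.

Second, rounding noise is not homogeneous. Its variances depend on $X$ and may vanish on large blocks. One cannot simply replace them all by $\delta^2$, because the largest variances do not always cause the largest loss (Appendix D.3).

## 3 The Exact Overlap of Quantized Embeddings

We give the optimal dimension-free bound in Section 3.1, the formula for individual matrices in Section 3.2, and the worst case at each aspect ratio in Section 3.3.

### 3.1 The Optimal Dimension-Free Bound and Generalization Performance

Define

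$$v_*=\delta^2-(a-1+\delta)_+^2,\qquad \beta=\frac{v_*}{a^2+v_*},\qquad \Phi(X)=\frac1d\operatorname{tr}\big(D(G+D)^{-1}\big).$$

Thus $\beta=\rho/(1+\rho)$ when $a\le1-\delta$, and $\beta=1-a^2$ when $b=1$.

**Theorem 1.** *Let $X\in\mathcal X(n,d,a)$, $h=\max_iP_{ii}$, and $\lambda=\lambda_{\min}(G+D)$. Then $\mathbb E\tilde P\succeq(1-\beta)P$ and*

$$(1-\xi)\,\Phi(X)\le\operatorname{err}(X)\le\Phi(X)\le\beta,\qquad \xi:=\Big(5\sqrt h+4\delta\sqrt{d/\lambda}\Big)^2\le\frac{81\,d}{a^2n}.$$

*For every $d$, $a$ and $b$, the supremum of $\operatorname{err}(X)$ over $n$ and $X\in\mathcal X(n,d,a)$ equals $\beta$.*

The proof is in Appendix B. Since $D\preceq\delta^2nI$, the theorem gives

$$\operatorname{err}(X)\le\frac1d\sum_{k=1}^d\frac{\delta^2n}{\sigma_k(X)^2+\delta^2n}.$$

In this bound, a small singular value costs at most $1/d$.

The theorem also strengthens the downstream guarantee of [1]. Consider fixed design least squares with features $A$, true labels $\bar y$, and label noise variance $s^2$. The risk is $\mathcal R_{\bar y}(A)=\frac1n(\|(I-P_A)\bar y\|^2+s^2\operatorname{rank}A)$, where $P_A$ projects onto the column space of $A$. Hence

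$$\mathbb E\,\mathcal R_{\bar y}(\tilde X)-\mathcal R_{\bar y}(X)\le\frac{\beta}{n}\|P\bar y\|^2\qquad\text{for every }\bar y\in\mathbb R^n .$$

The labels need not be random or lie in the column space of $X$.

### 3.2 The Score of an Individual Matrix

Theorem 1 identifies the score of tall matrices. When $d$ is comparable to $n$, a different formula is needed. For $\eta>0$, consider the system

$$Q=(R+X\Omega^{-1}X^T)^{-1},\qquad K=(\Omega+X^TR^{-1}X)^{-1}, \tag{2}$$

where $R$ and $\Omega$ are diagonal, with

$$R_{ii}=1+\sum_jv_{ij}K_{jj},\qquad \Omega_{jj}=\eta+\sum_iv_{ij}Q_{ii}.$$

This is a rescaling of the resolvent equations studied by Girko and by Hachem, Loubaton and Najim [4]. The score concerns the singular limit $\eta\downarrow0$.

**Theorem 2.** *Let $X\in\mathcal X(n,d,a)$. The system (2) has a unique positive definite solution $(Q_\eta,K_\eta)$, and the limit*

$$\Lambda(X)=\lim_{\eta\downarrow0}\tfrac1d\operatorname{tr}(PQ_\eta)$$

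*exists. Moreover,*

$$|\operatorname{err}(X)-\Lambda(X)|\lesssim\begin{cases}\rho/\sqrt n&\text{if }\rho\le1/16,\\ (\rho^3/n)^{1/8}&\text{if }\rho\gamma\le1,\\ \log(2+\rho)/\log n&\text{always.}\end{cases}$$

The proof is in Appendix C. The formula is therefore asymptotically exact whenever $a\ge n^{-o(1)}$, even for square matrices at one bit.

For large $d$, it also describes a single quantization. Replacing one column of $\tilde X$ changes $\operatorname{tr}(P\tilde P)$ by at most one. McDiarmid's inequality thus gives $\mathbb P(|\mathcal E-\mathbb E\mathcal E|\ge u)\le2e^{-2du^2}$.

### 3.3 The Worst Case at Every Aspect Ratio

We now maximize $\Lambda(X)$. Define

$$\ell(\rho,\gamma)=\frac{2\rho\,(1-\gamma)}{1+\rho+\sqrt{(1+\rho)^2-4\gamma\rho}} .$$

**Theorem 3.** *There is an absolute constant $c$ such that, for $a\ge\delta$ and every $X\in\mathcal X(n,d,a)$,*

$$\operatorname{err}(X)\le\ell(\rho,d/n)+c\,\rho\,n^{-1/8}.$$

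*If $a$ and $b$ are fixed with $\delta\le a<1-\delta$, and $n\to\infty$ with $d/n\to\gamma_0\in[0,1)$, then*

$$\sup_{X\in\mathcal X(n,d,a)}\operatorname{err}(X)\longrightarrow\ell(\rho,\gamma_0).$$

The proof is in Appendix D. The condition $a\ge\delta$ holds whenever the right side of (1) is below one. In this range, the curve joins $\ell(\rho,0)=\rho/(1+\rho)$ to $\ell(\rho,1)=0$.

For example, take $b=4$ and $a=0.2$. The bound (1) is about $55.6$. The true supremum is $0.1$, and the limiting worst case at $d/n=1/2$ is $1/(10+\sqrt{82})\approx0.052$.

## 4 Related Work

The closest result is (1), which May et al. [1] derive from the Davis–Kahan theorem. Subspace perturbation under random noise is studied in [5, 6], and under heterogeneous noise in [7]. Those results give rates, mainly for low-rank signals, whereas we seek exact values at full column rank. Work on stochastic rounding [8, 9] shows that it increases small singular values, which is a different question from how it moves the column space.

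Limiting singular vector overlaps have been computed for i.i.d. Gaussian and rotationally invariant noise [10, 11]. The value $\ell$ corresponds to that homogeneous setting. The new content of Theorem 3 is that no other spectrum or variance pattern does worse.

Our proofs use several existing ideas. The upper bound by $\Phi$ is a matrix Jensen inequality of the kind used by Kiefer [12], and it reflects the equivalence between feature noise and ridge regularization [13]. The equations (2) and their validity away from zero are known [4], and we use the resolvent comparisons of [14, 15]. What we add in Theorem 2 is uniform control of the limit at zero when variances may vanish. Comparing determinants with and without noise, as we do in Lemma 5, is in the spirit of Śniady [16].

## 5 Conclusion and Future Work

We found the optimal form of (1), a formula for the score of each matrix, and the worst case at each aspect ratio for $\delta\le a<1-\delta$. Outside that range, which excludes the one-bit case, Theorems 1 and 2 still apply, but we have not maximized $\Lambda$ at a prescribed positive aspect ratio. We also do not claim that the error rates in Theorem 2 are optimal. Both questions are left for future work.

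## Appendix A: Background

We state the published results used in Appendix C. Let $A_0,A_1,\dots$ be finitely many Hermitian matrices, and let $g_k$ be independent standard real Gaussians. Let $s_k$ be free standard semicircular elements of a von Neumann algebra with faithful normal tracial state $\tau$. Set

$$H_g=A_0+\sum_{k\ge1}g_kA_k,\qquad H_{\rm free}=A_0\otimes1+\sum_{k\ge1}A_k\otimes s_k,\qquad \mathcal S(B)=\sum_{k\ge1}A_kBA_k .$$

For nonreal $z$, let $F(z)=(\mathrm{id}\otimes\tau)(z-H_{\rm free})^{-1}$.

**(F1) Resolvent universality [14].** Let $H=A_0+\sum_iZ_i$ be $m\times m$, where the $Z_i$ are independent, centered and Hermitian, with $\|Z_i\|\le L$. If $H_g$ has the same mean and covariance as $H$, then

$$\|\mathbb E(z-H)^{-1}-\mathbb E(z-H_g)^{-1}\|\lesssim\frac{L\|\mathcal S(I)\|+L^3\log m}{|\operatorname{Im}z|^4}.$$

**(F2) Comparison with the free model [15, Theorem 2.8 and Lemma 2.5].** With $\nu^2=\sup_{\|B\|_F\le1}\sum_{k\ge1}|\operatorname{tr}A_kB|^2$,

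$$\|\mathbb E(z-H_g)^{-1}-F(z)\|\le\frac{\nu^2\|\mathcal S(I)\|}{|\operatorname{Im}z|^5},\qquad \|H_{\rm free}-A_0\otimes1\|\le2\|\mathcal S(I)\|^{1/2}.$$

**(F3) The Dyson equation [17, 18].** For $\operatorname{Im}z>0$, the matrix $F(z)$ is the unique solution of $F^{-1}=z-A_0-\mathcal S(F)$ with negative definite imaginary part.

**(F4) Asymptotic freeness [19].** Independent $N\times N$ matrices with i.i.d. centered complex Gaussian entries of variance $1/N$ converge in expected $*$-moments to free circular elements. These are elements $(s+\mathrm is')/\sqrt2$ formed from distinct free semicirculars.

**(F5) The Helffer–Sjöstrand formula [20, Chapter 2].** For $\varphi\in C_c^\infty(\mathbb R)$, there is a compactly supported $\psi$ on $\mathbb C$ with $|\psi(z)|\le c_\varphi|\operatorname{Im}z|^5$ such that $\varphi(H)=\int\psi(z)(z-H)^{-1}d^2z$ for every self-adjoint $H$.

## Appendix B: Proof of Theorem 1

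Write $M=G+D=\mathbb E\tilde X^T\tilde X$ and $\Phi=\Phi(X)$.

### B.1 The Upper Bound

For all vectors $y$ and $w$, we have $y^T\tilde Py\ge2y^T\tilde Xw-\|\tilde Xw\|^2$. Choosing $w=M^{-1}X^Ty$ and taking expectations gives

$$\mathbb E\tilde P\succeq XM^{-1}X^T .$$

Since $\operatorname{tr}(PXM^{-1}X^T)=\operatorname{tr}(GM^{-1})=d(1-\Phi)$, we obtain $\operatorname{err}(X)\le\Phi$.

Let $g(u)=\delta^2-(\sqrt u-1+\delta)_+^2$. Its derivative is $-(1-(1-\delta)/\sqrt u)_+$, so $g$ is concave and nonincreasing. We have $v_{ij}\le g(X_{ij}^2)$ and $G_{jj}\ge a^2n$. By Jensen's inequality,

$$D_{jj}\le n\,g(G_{jj}/n)\le nv_* .$$

Hence $D\preceq(v_*/a^2)G$, so $M^{-1}\succeq(1-\beta)G^{-1}$. This proves both $\mathbb E\tilde P\succeq(1-\beta)P$ and $\Phi\le\beta$.

### B.2 The Lower Bound

Let the columns of $U\in\mathbb R^{n\times d}$ be an orthonormal basis for the column space of $X$. Set

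$$A=\tilde XM^{-1/2},\quad S=A^TA,\quad W=M^{-1/2}X^TU,\quad B=M^{-1/2}C^TU,\quad Z=U-AW.$$

Then $\|W\|\le1$, $A^TU=W+B$, and $\mathbb ES=I$. It follows that $\mathbb E\|Z\|_F^2=d-\|W\|_F^2=d\Phi$. Since $(I-\tilde P)Z=(I-\tilde P)U$,

$$d\operatorname{err}(X)=d\Phi-\mathbb E\|\tilde PZ\|_F^2 . \tag{3}$$

Take a polar decomposition $A=OS^{1/2}$ with $O^TO=I_d$. The range of $O$ contains that of $\tilde X$, and

$$O^TZ=(O-A)^TU+B+(I-S^{1/2})W.$$

Also $\|O-A\|_F=\|I-S^{1/2}\|_F\le\|I-S\|_F$. Therefore $\|\tilde PZ\|_F\le\|B\|_F+2\|S-I\|_F$.

Let $u_i=M^{-1/2}c_i$, where $c_i^T$ is the $i$th row of $C$. Then

$$S-I=WB^T+BW^T+N,\qquad N=\sum_i\big(u_iu_i^T-\mathbb Eu_iu_i^T\big).$$

Consequently $\|\tilde PZ\|_F\le5\|B\|_F+2\|N\|_F$.

The $u_i$ are independent and centered, with $\sum_i\mathbb E\|u_i\|^2=d\Phi$ and $\|u_i\|^2\le4\delta^2d/\lambda$. Thus

$$\mathbb E\|B\|_F^2=\sum_iP_{ii}\,\mathbb E\|u_i\|^2\le h\,d\Phi,\qquad \mathbb E\|N\|_F^2\le\sum_i\mathbb E\|u_i\|^4\le\frac{4\delta^2d}{\lambda}\,d\Phi .$$

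Minkowski's inequality gives $\mathbb E\|\tilde PZ\|_F^2\le\xi\,d\Phi$, and (3) gives the lower bound. The estimate on $\xi$ follows from $h\le d/\sigma^2$, $\lambda\ge\sigma^2$ and $\delta\le1$.

### B.3 Optimality

Let $T$ consist of $d$ columns of a Hadamard matrix of order $m=2^k$, and let $k\to\infty$.

If $a>1-\delta$, take $X=aT$ and $n=m$. Then $G=a^2nI$ and $D=v_*nI$, so $\Phi=\beta$.

If $a\le1-\delta$, pad $(1-\delta)T$ with zero rows until it has $n=\lfloor m(1-\delta)^2/a^2\rfloor$ rows. All entries lie in $\mathcal M$, so $D=\delta^2nI$. Also $G=m(1-\delta)^2I\succeq a^2nI$, and $\Phi\to\beta$.

In both cases $\xi\to0$, so $\operatorname{err}(X)\to\beta$. ∎

## Appendix C: Proof of Theorem 2

We first express $\Lambda(X)$ through a free model. We then prove the theorem from two lemmas, which are established afterwards.

### C.1 The Free Model

Let $E_{ij}$ be the $n\times d$ matrix units and $c_{ij}$ free circular elements. Define

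$$Y=X\otimes1+\sum_{i,j}\sqrt{v_{ij}}\,E_{ij}\otimes c_{ij}.$$

Let $\mu$ be the spectral distribution of $|Y|=(Y^*Y)^{1/2}$ under $\frac1d\operatorname{tr}\otimes\tau$. For a rectangular $A$, write $\breve A=\begin{pmatrix}0&A\\A^*&0\end{pmatrix}$ for its dilation.

The operator $\breve Y$ has the form $H_{\rm free}$. Its coefficients are the dilations of $\sqrt{v_{ij}/2}\,E_{ij}$ and $\mathrm i\sqrt{v_{ij}/2}\,E_{ij}$. They are mutually orthogonal and have Frobenius norm at most $\delta$, so $\nu\le\delta$.

For a block matrix $B$ with diagonal blocks $B_{11}$ and $B_{22}$, the matrix $\mathcal S(B)$ is diagonal. Its first $n$ entries are $\sum_jv_{ij}(B_{22})_{jj}$, and its last $d$ entries are $\sum_iv_{ij}(B_{11})_{ii}$. In particular, $\|\mathcal S(I)\|\le\delta^2n$.

Define the positive definite matrices

$$Q_\eta=(\mathrm{id}\otimes\tau)\,\eta(YY^*+\eta)^{-1},\qquad K_\eta=(\mathrm{id}\otimes\tau)(Y^*Y+\eta)^{-1}.$$

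The diagonal blocks of $F(\mathrm i\sqrt\eta)$ are $-\mathrm iQ_\eta/\sqrt\eta$ and $-\mathrm i\sqrt\eta K_\eta$. So (F3) reads

$$F(\mathrm i\sqrt\eta)^{-1}=\begin{pmatrix}\mathrm i\sqrt\eta\,R&-X\\-X^T&\mathrm i\,\Omega/\sqrt\eta\end{pmatrix}.$$

Taking Schur complements gives (2). Conversely, any positive definite solution of (2) defines, through this display, a solution of the Dyson equation with negative definite imaginary part. This proves uniqueness.

As $\eta\downarrow0$, the operator $\eta(YY^*+\eta)^{-1}$ decreases to the projection $\Pi$ onto $\ker Y^*$. Hence $\Lambda(X)$ exists, and

$$\Lambda(X)=\tfrac1d(\operatorname{tr}\otimes\tau)\big((P\otimes1)\Pi\big)\in[0,1].$$

By polar decomposition, the spectral measures of $|Y|$ and $|Y^*|$ under $\operatorname{tr}\otimes\tau$ agree away from zero. In particular,

$$\operatorname{tr}Q_\eta=n-d+\eta\operatorname{tr}K_\eta . \tag{4}$$

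### C.2 The Error Bounds

Fix an even smooth function $\varphi$ with $\mathbf 1_{[-1/2,1/2]}\le\varphi\le\mathbf 1_{[-1,1]}$, and let $t=\varepsilon\sigma$. The diagonal blocks of $\varphi(\breve A/t)$ are $\varphi(|A^*|/t)$ and $\varphi(|A|/t)$.

The matrix $\varphi(|\tilde X^T|/t)-(I-\tilde P)$ is positive semidefinite. Its trace is at most the number of singular values of $\tilde X$ in $(0,t]$. Therefore

$$0\le\operatorname{tr}\big(P\varphi(|\tilde X^T|/t)\big)-d(1-\mathcal E)\le\operatorname{tr}\varphi\big(|\tilde X|/(2t)\big).$$

The same inequalities hold with $Y$, $\operatorname{tr}\otimes\tau$ and $\Lambda(X)$ in place of $\tilde X$, $\operatorname{tr}$ and $1-\mathcal E$.

Apply Lemma 4 (below) at scales $t$ and $2t$, using $|\operatorname{tr}PB|\le d\|B\|$. This gives

$$|\operatorname{err}(X)-\Lambda(X)|\lesssim\mu([0,2\varepsilon\sigma])+\frac1{\sqrt n}\Big(\frac\rho{\varepsilon^2}+\frac{\rho^{3/2}}{\varepsilon^3}\Big). \tag{5}$$

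We now choose $\varepsilon$ and apply Lemma 5 (below).

- If $\rho\le1/16$, take $\varepsilon=1/5$. The first term vanishes, and the rest is $O(\rho/\sqrt n)$. This also implies the second bound of the theorem in this range.
- If $\rho>1/16$ and $\rho\gamma\le1$, take $\varepsilon=(\rho^3/n)^{1/8}$. The claim is trivial if $\varepsilon>1$. Otherwise every term in (5) is $O(\varepsilon)$.
- The third bound is trivial if $\rho>n^{1/12}$. Otherwise take $\varepsilon=n^{-1/12}$. The first term is at most $\log(2+\rho)/\log(1+n^{1/6}/4)$, and the rest is $O(n^{-1/8})$. ∎

### C.3 Comparison with the Free Model

**Lemma 4.** *For $t=\varepsilon\sigma>0$,*

$$\big\|\mathbb E\varphi(\breve{\tilde X}/t)-(\mathrm{id}\otimes\tau)\varphi(\breve Y/t)\big\|\lesssim\frac1{\sqrt n}\Big(\frac\rho{\varepsilon^2}+\frac{\rho^{3/2}}{\varepsilon^3}\Big).$$

*Proof.* Let $C_1$ and $C_0$ be independent matrices with independent centered Gaussian entries of variances $v_{ij}$. The entries of $C_1$ are real, and those of $C_0$ are circularly symmetric complex. Put

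$$\Gamma_\theta=\big(z-\breve X-\sqrt\theta\,\breve C_1-\sqrt{1-\theta}\,\breve C_0\big)^{-1},\qquad y=|\operatorname{Im}z|.$$

By (F1) with $L=2\delta$, and by (F2),

$$\|\mathbb E(z-\breve{\tilde X})^{-1}-\mathbb E\Gamma_1\|\lesssim\frac{\delta^3n}{y^4},\qquad\|\mathbb E\Gamma_0-F(z)\|\le\frac{\delta^4n}{y^5}.$$

It remains to compare real and complex noise. Gaussian integration by parts gives $\frac d{d\theta}\mathbb E\Gamma_\theta=\mathbb E[\Gamma_\theta\,\mathcal T(\Gamma_\theta)\,\Gamma_\theta]$, where for deterministic $B$,

$$\mathcal T(B)=\mathbb E\breve C_1B\breve C_1-\mathbb E\breve C_0B\breve C_0=\begin{pmatrix}0&V\circ B_{21}^T\\V^T\circ B_{12}^T&0\end{pmatrix}.$$

Here $\circ$ is the entrywise product. Each block has Frobenius norm at most $\delta^2\sqrt d\,\|B\|$. Hence $\|\mathbb E\Gamma_1-\mathbb E\Gamma_0\|\le\delta^2\sqrt n/y^3$.

Sum the three estimates, rescale by $t$, and apply (F5). The norm in the lemma is then at most a constant times

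$$\frac{\delta^2\sqrt n}{t^2}+\frac{\delta^3n}{t^3}+\frac{\delta^4n}{t^4}.$$

The last term is the square of the first, and it can be dropped because the norm is at most one. Substituting $\delta^2/t^2=\rho/(\varepsilon^2n)$ finishes the proof. ∎

### C.4 Small Singular Values

The following lemma needs no lower bound on the variances.

**Lemma 5.**

1. *If $\rho\le1/16$, then $\mu([0,\sigma/2))=0$.*
2. *If $\rho\gamma\le1$ and $\eta=\varepsilon^2\sigma^2$, then $\frac12\mu([0,\varepsilon\sigma])\le\frac\eta d\operatorname{tr}K_\eta\le\varepsilon$.*
3. *For all $\rho$ and $\gamma$, $\int\log(1+\sigma^2/s^2)\,d\mu(s)\le\log(2+\rho)$.*

*Proof.* **Part 1.** By (F2), $\|Y-X\otimes1\|\le2\delta\sqrt n\le\sigma/2$. Since $\sigma_{\min}(X)\ge\sigma$, we get $|Y|\succeq\sigma/2$.

**Part 2.** Put $m=\frac\eta d\operatorname{tr}K_\eta=\int\frac{\eta}{s^2+\eta}d\mu(s)$. The first inequality is immediate.

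Let $r=1+\delta^2\operatorname{tr}K_\eta$. Then $R\preceq rI$ and $\Omega\succeq\eta I$, so (2) gives $K_\eta\preceq(\eta+\sigma^2/r)^{-1}I$. Since $\eta r/\sigma^2=\varepsilon^2+\rho\gamma m\le\varepsilon^2+m$, we obtain

$$m\le\frac{\varepsilon^2+m}{1+\varepsilon^2+m}.$$

Thus $m(m+\varepsilon^2)\le\varepsilon^2$, and $m\le\varepsilon$.

**Part 3.** Replace the $c_{ij}$ in $Y$ with the Gaussian matrices of (F4), obtaining $Y_N=X\otimes I_N+C_N$. Let $\mu_N$ be its expected empirical singular value distribution. By (F4) and the compact support of $\mu$, we have $\mu_N\to\mu$ weakly.

We have $\mathbb EY_N^*Y_N=(G+D)\otimes I_N$ and $D+\sigma^2I\preceq(1+\rho)G$. Concavity of $\log\det$ gives

$$\int\log(s^2+\sigma^2)\,d\mu_N\le\tfrac1d\log\det G+\log(2+\rho). \tag{6}$$

With $U$ as in Appendix B.2, consider the random polynomial

$$p(\zeta)=\det\big((U^T\otimes I_N)(X\otimes I_N+\zeta C_N)\big).$$

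Since $UU^T\preceq I$, we have $\det(Y_N^*Y_N)\ge|p(1)|^2$. The law of $C_N$ is invariant under multiplication by $e^{\mathrm i\theta}$, and $\log|p|$ is subharmonic. Hence

$$\mathbb E\log|p(1)|^2=\mathbb E\int_0^{2\pi}\log|p(e^{\mathrm i\theta})|^2\,\frac{d\theta}{2\pi}\ge\log|p(0)|^2=N\log\det G.$$

The interchange of integrals is valid because the positive part of the logarithm is integrable. Thus $\int\log s^2\,d\mu_N\ge\frac1d\log\det G$.

Subtracting this from (6) proves the claim for $\mu_N$. It passes to $\mu$ because the integrand is nonnegative and lower semicontinuous. ∎

## Appendix D: Proof of Theorem 3

For $\rho\le1$, the first two cases of Theorem 2 give $|\operatorname{err}(X)-\Lambda(X)|\lesssim\rho n^{-1/8}$. It therefore suffices to study $\Lambda=\Lambda(X)$.

### D.1 The Upper Bound

We show that $\Lambda\le\ell(\rho,\gamma)$ by bounding $\operatorname{tr}K$ from both sides in terms of $\Lambda$. If $d=n$, then (4) and part 2 of Lemma 5 give $\Lambda=0$. So assume $d<n$, in which case $\rho\gamma<1$.

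**Step 1: Passing to $\eta=0$.** Put

$$r=1+\delta^2\operatorname{tr}K,\qquad H=X^TR^{-1}X,\qquad\omega=\delta^2(n-d).$$

From $R\preceq rI$ we get $H\succeq(\sigma^2/r)I$ and $K\preceq(r/\sigma^2)I$. Hence $r\le1+\rho\gamma r$, and so

$$r\le\frac1{1-\rho\gamma},\qquad H\succeq(\sigma^2-\delta^2d)I. \tag{7}$$

Next, $Q\succeq(rI+X\Omega^{-1}X^T)^{-1}$, and the right side acts as $1/r$ on the range of $I-P$. The Woodbury identity gives $X^TQX=H-HKH=\Omega-\Omega K\Omega$. Thus

$$\operatorname{tr}((I-P)Q)\ge\frac{n-d}r,\qquad X^TQX=\Omega-\Omega K\Omega. \tag{8}$$

By (7) and $0\preceq Q\preceq I$, all these matrices stay bounded as $\eta\downarrow0$. Pass to a convergent subsequence, and keep the same names for the limits. Relations (7) and (8) persist, as does $K=(H+\Omega)^{-1}$. Using (4), we also have

$$\operatorname{tr}Q=n-d,\qquad\operatorname{tr}(PQ)=d\Lambda,\qquad0\preceq\Omega\preceq\omega I.$$

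**Step 2: A lower bound on $\operatorname{tr}K$.** Set $x=\Lambda/(1-\gamma)$. The first relation in (8) becomes $1-\gamma x\ge1/r>0$. Therefore

$$\delta^2\operatorname{tr}K=r-1\ge\frac{\gamma x}{1-\gamma x}. \tag{9}$$

**Step 3: An upper bound on $\operatorname{tr}K$.** The hypothesis $\rho\le1$ means that $\sigma^2\ge\delta^2n$. So (7) gives $H\succeq\omega I$, and hence $K\preceq(\omega I+\Omega)^{-1}$. Since $\omega^2I-\Omega^2\succeq0$,

$$\operatorname{tr}\big(K(\omega^2I-\Omega^2)\big)\le\operatorname{tr}(\omega I-\Omega). \tag{10}$$

Combining this with $XX^T\succeq\sigma^2P$ and (8), we obtain

$$\sigma^2d\Lambda\le\operatorname{tr}(X^TQX)=\operatorname{tr}\Omega-\operatorname{tr}(K\Omega^2)\le d\omega-\omega^2\operatorname{tr}K. \tag{11}$$

**Step 4: Eliminating $\operatorname{tr}K$.** Divide (11) by $d\omega$ and apply (9):

$$\frac x\rho\le1-\frac{1-\gamma}\gamma\,\delta^2\operatorname{tr}K\le\frac{1-x}{1-\gamma x}. \tag{12}$$

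Since $x\ge0$, this forces $x\le1$ and $\gamma x^2-(1+\rho)x+\rho\ge0$. The quadratic is negative at $1$, so $x$ is at most its smaller root. That root is $\ell(\rho,\gamma)/(1-\gamma)$, which proves $\Lambda\le\ell(\rho,\gamma)$.

### D.2 Matrices Attaining the Bound

Suppose that $G=\sigma^2I$ and that every $v_{ij}$ equals $\delta^2$. Then $R=rI$ and, in the limit, $\Omega=\omega I$. All of (8)–(12) are equalities, so $\Lambda=\ell(\rho,\gamma)$. This uses only $\gamma<1$ and $\rho\gamma<1$, because both sides of (10) vanish. We now construct such matrices.

For every odd prime $q$, Paley [21] gives a square matrix $T_q$ of order $q+1$, with entries in $\{0,\pm1\}$ and $T_q^TT_q=qI$. The numbers $\theta=(q/(q+1))^k$, for odd primes $q$ and $k\ge1$, are dense in $(0,1)$. Fix one with $(1-\delta)^2\theta>a^2$, which is possible because $a<1-\delta$.

Let $p$ be the largest odd prime with $n':=(p+1)(q+1)^k\le n$. The prime number theorem gives $n'/n\to1$. Since $\gamma_0<1$, we have $d\le n'$ for large $n$. Let $X$ consist of $d$ columns of

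$$(1-\delta)\,T_q^{\otimes k}\otimes T_p,$$

padded with $n-n'$ zero rows.

Every entry of $X$ lies in $\mathcal M$, so every $v_{ij}$ equals $\delta^2$. Also $G=a_n^2nI$ with $a_n^2\to(1-\delta)^2\theta$. For large $n$, therefore, $X\in\mathcal X(n,d,a)$ and $\Lambda(X)=\ell(\delta^2/a_n^2,d/n)$. Letting $n\to\infty$ and then $(1-\delta)^2\theta\downarrow a^2$ completes the proof of Theorem 3. ∎

### D.3 Some Restriction on $a$ Is Necessary

Let $b\ge2$, and fix an integer $m$ with $\delta^2(m-1)>1$. Pad a $d\times d$ Hadamard matrix with zero rows until it has $n=md$ rows. Here $a^2=\gamma=1/m$, so $\rho\gamma=\delta^2<1$ and $\rho(1-\gamma)>1$. The variances are $0$ in the Hadamard block and $\delta^2$ below it.

Step 1 still applies. In the limit, (2) gives $\Omega=(\omega/r)I$ and $\Lambda=(1+\sigma^2r/\omega)^{-1}$, while (4) gives $1/r=1-\gamma x$. Hence $x$ solves the first equation below, whereas the constant-variance value $x_*=\ell(\rho,\gamma)/(1-\gamma)$ solves the second:

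$$(1-\gamma)x+\frac{x}{\rho(1-\gamma x)}=1,\qquad\frac{(1-\gamma)x_*}{1-\gamma x_*}+\frac{x_*}{\rho}=1.$$

Both left sides are increasing on $(0,1/\gamma)$. At a common argument the first is strictly smaller, because $1/\rho<1-\gamma$. Thus $x>x_*$.

By Theorem 2, $\operatorname{err}(X)$ exceeds $\ell(\rho,\gamma)$ by a fixed positive amount as $d\to\infty$. So the bound of Theorem 3 cannot hold for all $a$, and maximal variances are not always the worst case.
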